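# Conditioning, Processing and the Chain Rule: Completeness and Limits of a Calculus for Information-Theoretic Generalization Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Many information-theoretic generalization bounds can be read off a Bayesian network, by transforming one basic inequality through conditioning and processing. In this paper, we ask whether this approach finds every bound that the network supports. For bounds with one information term, it is shown that the two techniques and the chain rule are complete up to a constant depending on the network. Either they derive the bound, or there is a distribution in which the information term is zero while the generalization gap of a zero-one loss is arbitrarily close to one. A graphical criterion extending d-separation tells the two cases apart, and deciding between them is PSPACE-complete. The constant cannot be controlled in the same way: every linear information inequality is reduced to a data processing inequality $I(S;W)\le I(X;Y)$ in a Bayesian network. It follows that validity of such inequalities, and of the corresponding generalization bounds, is undecidable.

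## 1 Introduction

The generalization gap of a learning algorithm is controlled by the mutual information between its training set and its output [19, 24]. This bound has been refined by using individual samples [4], a super sample [20], or both [12]. Hafez-Kolahi et al. [11] organized these refinements into a calculus. They drew each setting as a Bayesian network and obtained its bound by two moves, *conditioning* and *processing*. Their work leaves a basic question. When the calculus fails to produce a proposed bound, is the bound false, or is a technique missing?

The answer has two parts. First, if the bound may carry a constant depending on the network, the only missing technique is the chain rule. Every bound that cannot be derived has an explicit counterexample (Theorem 2), and the decision problem is PSPACE-complete (Theorem 4). Second, if the constant must be one, no computable list of techniques is sufficient (Theorem 6). The second part combines a new reduction with the recent undecidability theorem for linear information inequalities [25]; see also [26]. All proofs are given in the appendices.

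The closest earlier results come from the logic of conditional independence, where the three rules are known as the semigraphoid axioms. They are complete for the statements of one Bayesian network [10], for marginal statements [9], and for any two statements [21]. A derivation by these axioms yields a linear inequality, although a valid implication in general need not [14, 15]. Li proved that implication is undecidable for arbitrary lists of statements [17], and even for two Bayesian networks [18]. Our first question lies between these cases, since it concerns a network together with one more statement. Drton et al. [8] studied that problem for linear Gaussian models. Here the distributions are unrestricted.

Our question also differs from the study of particular learning problems in which information terms must be large [2]. We ask which bounds are true at all, given the structure of the learning procedure.

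## 2 Notation and Preliminaries

Let $\Gamma$ be a finite directed acyclic graph with node set $\mathcal V$, and let $\mathrm{pa}(\cdot)$ denote parents. A *model* of $\Gamma$ assigns a finite-valued random variable to each node, so that the joint distribution factorizes according to $\Gamma$. Alphabets and conditional distributions are otherwise arbitrary. A set of nodes also denotes the tuple of its variables, and juxtaposition denotes union. Logarithms are natural.

A *query* consists of $\Gamma$ and two triples $(A,B,C)$ and $(X,Y,Z)$, each made of pairwise disjoint sets of nodes. The two triples may overlap. We require that

$$Z\subseteq C,\qquad\text{and no node of } C'=C\setminus Z \text{ is an ancestor of } Z. \tag{1}$$

This covers $C=Z$ with $Z$ arbitrary, which is how conditioning and processing are combined in [11]. It also covers $Z=\emptyset$ with $C$ arbitrary.

One can think of $A$ as the data and $B$ as the hypothesis. Given $C$, let $\bar B$ be a copy of $B$ that is independent of $(A,B)$. For a loss function $g$, put $G=g(A,B,C)$ and $\bar G=g(A,\bar B,C)$. When $C$ is empty and $g$ is the empirical risk, $\mathbb E[\bar G-G]$ is the expected generalization gap.

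**Lemma 1** ([11, 24]). *If $\bar G$ is $\sigma$-subgaussian given each value of $C$, then $|\mathbb E[\bar G-G]|\le\sqrt{2\sigma^2 I(A;B|C)}$.*

The query asks whether there is a constant $\kappa$ such that

$$|\mathbb E[\bar G-G]|\le\sqrt{2\sigma^2\,\kappa\, I(X;Y|Z)} \tag{2}$$

for every model, and every $g$ and $\sigma$ as in Lemma 1.

## 3 Conditioning, Processing and the Chain Rule

### 3.1 Derivations

Write $J=I(X;Y|Z)$. A *derivation* is a list of bounds $I(P;Q|R)\le\kappa J$ with $P,Q,R$ disjoint sets of nodes. It may use $I(X;Y|Z)\le J$, and it may use $I(P;Q|R)\le 0$ whenever $R$ d-separates $P$ from $Q$. Further bounds are obtained by exchanging $P$ and $Q$, or by the following rules.

- **Processing.** From $I(P;QQ'|R)\le\kappa J$, infer $I(P;Q|R)\le\kappa J$.
- **Conditioning.** From $I(P;QQ'|R)\le\kappa J$, infer $I(P;Q|Q'R)\le\kappa J$.
- **Chain rule.** From $I(P;Q'|R)\le\kappa J$ and $I(P;Q|Q'R)\le\kappa' J$, infer $I(P;QQ'|R)\le(\kappa+\kappa')J$.

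Replacing a variable by its child, as in [11], is processing preceded by a chain rule in which one term is zero. The rules are also sound for continuous variables.

### 3.2 Witnesses

Consider the network $S\to Y\to W$ with $X=\{S,W\}$. Clearly $I(S;W)\le I(X;Y)$. Now add a seed $U$ as a parent of both $Y$ and $W$. Take independent uniform bits $S,U$ and set $Y=S+U$ and $W=Y+U$ modulo two. Then $I(X;Y)=0$ although $W=S$.

The data have passed through $Y$ in encrypted form. In a larger network the ciphertext may have to pass through $X$ under a second encryption, and so on. The next definition describes these nested schemes.

Add to $\Gamma$ a sink $\rho$ with parents $A\cup B\cup C'$, and put $\mathcal V^+=\mathcal V\cup\{\rho\}$. Call the nodes of $X$ *red*, those of $Y$ *blue*, those of $Z$ *public*, and the other nodes of $\mathcal V$ *plain*. An edge has the type of its tail. Let $N$ consist of $Z$ and its ancestors.

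The *cells* of a set $D\subseteq\mathcal V^+$ are its connected components under plain edges, with directions ignored. A *red piece* is a subset of $\mathcal V^+$ together with all plain and red edges between its nodes. A *blue piece* is defined in the same way. To *glue* two pieces along a common cell is to identify the two copies of that cell, with its plain edges, and nothing else.

**Definition 1.** Glue a red piece and a blue piece along a common cell containing $\rho$. Call the result the *core*, and call this copy of $\rho$ the *root*. Then repeat the following finitely often: choose a cell of a present piece along which nothing is glued yet, and glue along it a fresh piece of the opposite color. The resulting graph is a *witness* if:

- **(W1)** Every vertex has an outgoing edge, except possibly the root and the copies of nodes in $N$.
- **(W2)** With directions ignored, the core has a cycle through the root whose two edges at the root come from $A$ and from $B$, and none of whose edges has its tail in $C'$.

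In the example, the red piece contains all nodes and the blue piece of the core is $\{\rho\}$. A second blue piece, glued along the cell $\{U,Y,W\}$, supplies the edge $Y\to W$.

### 3.3 Completeness

**Theorem 2.** *(Completeness) For every query the following are equivalent.*

*(a) The generalization bound (2) holds for some $\kappa$.*

*(b) For some $\kappa$, every model satisfies $I(A;B|C)\le\kappa I(X;Y|Z)$.*

*(c) Every model with $I(X;Y|Z)=0$ has $I(A;B|C)=0$.*

*(d) A bound $I(A;B|C)\le\kappa I(X;Y|Z)$ has a derivation.*

*(e) There is no witness.*

*If they fail, then for every $k\ge1$ there are a model and a zero-one loss with*

$$I(X;Y|Z)=0,\qquad G=0,\qquad \mathbb E[\bar G]=1-2^{-k}. \tag{3}$$

Thus there is no intermediate behavior. If a term controls the gap of bounded losses through any function that vanishes at zero, it does so at the square-root rate.

*Remark:* A derivation never needs to list the same triple twice, so one can take $\kappa\le 2^{4^{|\mathcal V|}}$. The constant is independent of the alphabets. In particular, it is independent of the sample size when the dataset is a single node.

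## 4 Some Applications of Completeness

### 4.1 Conditioning on Upstream Variables

One often conditions on variables drawn before the rest of the experiment, such as a random index, but wants a bound on the unconditioned gap.

**Corollary 3.** *Suppose that $Z$ contains the parents of its nodes and is disjoint from $A$ and $B$. There is a $\kappa$ with $I(A;B)\le\kappa I(X;Y|Z)$ in every model if and only if $A$ and $B$ have no common ancestor in $Z$ and the query with $C=Z$ has no witness.*

### 4.2 A Network with One More Independence

When $X=Y=\emptyset$, the absence of a witness is equivalent to d-separation. When $Z=\emptyset$, condition (1) allows every $C$. Theorem 2 then says that the semigraphoid axioms derive *all* conditional independences between disjoint sets that follow from a Bayesian network and one statement $X\perp\!\!\!\perp Y$.

While d-separation can be tested in linear time, this one statement changes the complexity.

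**Theorem 4.** *Deciding whether a query satisfies the conditions of Theorem 2 is PSPACE-complete. Hardness holds even when $C=Z=\emptyset$ and $A,B$ are single nodes.*

Derivations can be checked in polynomial time. So unless NP = PSPACE, there is no polynomial bound on the length of the derivations that valid bounds require.

## 5 The Optimal Constant

The constant in Theorem 2 is studied through a family of distributed learning protocols. There are $T$ rounds and a finite set of workers. Worker $\alpha$ sees the messages of a set $\mathcal N(\alpha)$ of other workers. Start with a parentless node $W^0=S$. Round $t$ has the following nodes:

- a parentless seed $U^t_\alpha$ for each worker;
- messages $Y^t_\alpha$, with parents $W^{t-1}$ and $U^t_\alpha$;
- a broadcast $F^t$, whose parents are all messages of the round;
- local models $W^t_\alpha$, with parents $U^t_\alpha$, $F^t$ and $Y^t_{\mathcal N(\alpha)}$.

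Write $W^t=(W^t_\alpha)_\alpha$ and $W=W^T$. Let $Y$ consist of all messages, and let $X$ consist of $S$, all broadcasts and all local models.

**Lemma 5.** *Suppose that all independent finite-valued variables $(Y_\alpha)_\alpha$ and every finite-valued $O$ jointly distributed with them satisfy*

$$\sum_\alpha I(Y_\alpha;O\,|\,Y_{\mathcal N(\alpha)})\le\theta\, I\big((Y_\alpha)_\alpha;O\big). \tag{4}$$

*Then every model of the protocol satisfies $I(S;W)\le\max\{1,\theta/T\}\,I(X;Y)$.*

Inequality (4) always holds with $\theta$ equal to the number of workers. For one round with $m$ workers who all see each other, this gives $I(S;W)\le m\,I(X;Y)$.

This constant is optimal. Take $S$ uniform on $\mathbb F_2^m$, uniform binary seeds, $Y_\alpha=S_\alpha+U_\alpha$ and $F=\sum_\alpha Y_\alpha$. Each worker can recover $S_\alpha$, so $I(S;W)=m\log 2$ while $I(X;Y)=\log2$. Hence no universal constant is possible in Theorem 2. Moreover, steps that leave the constant unchanged cannot be complete on their own.

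**Theorem 6.** *From any linear information inequality with integer coefficients, one can compute a protocol for which the following are equivalent.*

*(a) The given inequality holds for all finite-valued random variables.*

*(b) Every model satisfies $I(S;W)\le I(X;Y)$.*

*(c) The generalization bound (2) holds with $\kappa=1$, for $A=S$, $B=W$ and $C=Z=\emptyset$.*

The recent preprint [25, Theorem 2] proves that no algorithm decides (a). Therefore **no algorithm decides whether a Bayesian network satisfies a given inequality $I(S;W)\le I(X;Y)$**, or the corresponding generalization bound. This is the only place where [25] is used.

The false instances of (b) can be enumerated, by searching over models with rational probabilities. Hence the true instances cannot be enumerated, and no sound, computable system of rules derives them all.

## 6 Conclusion

Conditioning, processing and the chain rule were shown to be complete, up to a constant, for the single-term bounds supported by a Bayesian network. Whether some constant works is PSPACE-complete, and whether the constant one works is undecidable. Two questions are not settled here. One is completeness for arbitrary conditioning sets $C$ and $Z$, beyond (1) and Corollary 3. The other is how fast the optimal constant can grow with the size of the network.

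## Broader Impact

This work is theoretical. It shows that proposed bounds can be checked mechanically up to a constant, with either a proof or a counterexample as output. The same criterion may be useful in causal inference and in the analysis of information leakage.

# Appendices

## A Proof of Theorem 2

The rules are sound, so (d) implies (b). Statement (b) implies (c), and it implies (a) by Lemma 1. Section A.1 turns a witness into a model satisfying (3), which contradicts both (a) and (c). Sections A.2 and A.3 show that (e) implies (d).

Parity counterexamples go back to the completeness proof for d-separation [10]. Cells play the role of the components in [22], and the use of several copies of a node is in the spirit of [23].

### A.1 From a Witness to a Counterexample

Let $\mathcal H$ be a witness. Give each copy of a node in $N$ one extra dangling outgoing edge, called its *outlet*. In topological order, each vertex other than the root assigns elements of $\mathbb F_2^k$ to its outgoing edges, including any outlet. It does so uniformly, subject to their sum being equal to the sum on its incoming edges. This is possible by (W1).

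Each node of $N\setminus Z$ passes all outlet values that it has created or received to one fixed child in $N$. The variable at a node $v$ consists of the values on the edges leaving its copies, together with the outlet values that it has created or received. This defines a model of $\Gamma$. Pieces contain no public edges, so $Z$ is equivalent to the vector of all outlet values.

The values are jointly uniform on the solutions of the conservation equations. Hence, given $Z$, the edge values are uniform on a coset of the cycle space $\mathcal C$ of $\mathcal H$ with coefficients in $\mathbb F_2^k$.

If two graphs are glued along a connected subgraph $L$, the cycle space of the union is the sum of their cycle spaces. Indeed, over $\mathbb F_2$, the part of a cycle lying in one graph has its odd-degree vertices in $L$, and these can be paired by paths in $L$. Cells are connected, so

$$\mathcal C=\mathcal C_{\rm red}+\mathcal C_{\rm blue},$$

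where the summands are generated by the cycles of the red pieces and of the blue pieces. A uniform element of $\mathcal C$ is a sum of independent uniform elements of the summands. The red edges depend only on the first, and the blue edges only on the second. Thus $I(X;Y|Z)=0$.

Let $s_A$ and $s_B$ be the sums on the edges entering the root from $A$ and from $B$. Let $s_C$ be the sum on the edges entering it from $C'$, plus all outlet values. These are functions of $A$, $B$ and $C$ respectively. Adding the conservation equations gives $s_A+s_B=s_C$.

Adding a constant along the cycle in (W2) preserves the distribution, leaves $C$ unchanged, and shifts $s_A$. So $s_A$ is uniform given $C$. The loss $g=\mathbb 1(s_A+s_B\ne s_C)$ therefore satisfies (3). $\square$

### A.2 Deriving Smaller Networks

Fix a topological order in which $N$ comes first. For a set $P$, write $P_{<v}$ for its elements preceding $v$. For subsets of $\mathcal V\setminus Z$, write $[P;Q\,|\,R]$ if some bound on $I(P;Q\setminus R\,|\,RZ)$ is derivable.

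A *family of $N$* is a set $\{w\}\cup\mathrm{pa}(w)$ with $w\in N$. The moral graph of $N$ joins two nodes when they lie in a common family. If $P,Q,R\subseteq N$ and $RZ$ separates $P$ from $Q$ in this graph, then it d-separates them [16]. In that case $[P;Q\,|\,R]$ holds.

A *reading map* on $\Omega\subseteq\mathcal V\setminus Z$ assigns to each $v\in\Omega\setminus N$ a set $\pi(v)\subseteq\Omega_{<v}$ such that $[v;\Omega_{<v}\,|\,\pi(v)]$.

**Lemma A.1.** *Let $\pi$ be a reading map on a disjoint union $\Omega=P\cup M\cup Q$. Suppose that $[P\cap N;Q\cap N\,|\,M\cap N]$, and that no set $\{v\}\cup\pi(v)$ meets both $P$ and $Q$. Then $[P;Q\,|\,M]$. Moreover, $[v;Q_{<v}\,|\,M_{<v}]$ whenever $v\in\Omega\setminus N$ and $\pi(v)\cap Q=\emptyset$.*

*Proof.* Add the nodes of $\Omega\setminus N$ in order, with induction hypothesis $[P_{<v};Q_{<v}\,|\,M_{<v}]$. If $\pi(v)$ avoids $Q$, conditioning gives $[v;Q_{<v}\,|\,P_{<v}M_{<v}]$. The chain rule then gives $[vP_{<v};Q_{<v}\,|\,M_{<v}]$. This proves the second claim. It also proves the induction step when $\{v\}\cup\pi(v)$ avoids $Q$, after conditioning on $v$ if $v\in M$. The other case is symmetric. $\square$

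For $K\subseteq\mathcal V^+$, let $K^\circ$ be its set of plain nodes. Let $X(K)$ and $Y(K)$ be the red and the blue nodes of $K\cup\mathrm{pa}(K)$. A *state* is a triple $(K,D,E)$ of subsets of $\mathcal V^+$ such that:

- $D$ contains $N$ and the plain and red parents of its own nodes;
- $E$ contains $N$ and the plain and blue parents of its own nodes;
- $K$ is a union of common cells of $D$ and $E$.

Its variable set is $\Omega=K^\circ\cup(X\cap D)\cup(Y\cap E)$. The state is *sound* if the following is a reading map on $\Omega$:

$$\pi(v)=\begin{cases}\mathrm{pa}(v)\setminus Z & v\in K,\\ X(L)_{<v} & v\notin K \text{ is red and lies in the cell } L \text{ of } D,\\ Y(L)_{<v} & v\notin K\text{ is blue and lies in the cell } L \text{ of } E.\end{cases}$$

The state $(\mathcal V^+,\mathcal V^+,\mathcal V^+)$ is sound by d-separation.

**Lemma A.2.** *If $(K,D,E)$ is sound and $L$ is a cell of $K$, then $(K\setminus L,D,E)$ is sound.*

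*Proof.* Take $P=L^\circ$ and $M=X(L)Y(L)$, and let $Q$ be the rest of $\Omega$. The set $\{v\}\cup\pi(v)$ lies in $PM$ if $v\in L$, and it avoids $P$ otherwise. A family of $N$ that meets $P$ is the family of a node of $L$, so it lies in $PMZ$. Hence Lemma A.1 applies.

For red $v\in L\setminus N$ it gives $[v;Q_{<v}\,|\,X(L)_{<v}Y(L)_{<v}]$. Processing and conditioning applied to $I(X;Y|Z)\le J$ give $[v;Y(L)_{<v}\,|\,X(L)_{<v}]$. By the chain rule,

$$[v;(\Omega\setminus P)_{<v}\,|\,X(L)_{<v}].$$

Blue nodes of $L$ are symmetric. For all other nodes it suffices to drop $P$ by processing. $\square$

Call $u\in K\setminus N$ *idle* in $(K,D,E)$ if $u$ is red or plain and has no child in $D$, or $u$ is blue and has no child in $E$, or $u=\rho$.

**Lemma A.3.** *Let $(K,D,E)$ be sound, with $K$ a single cell, and let $u$ be idle in it.*

*(i) For every cell $K'$ of $K-u$, the state $(K',D-u,E-u)$ is sound.*

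*(ii) If $(L,D,E')$ is sound for a cell $L\ne K$, then $(L,D-u,E')$ is sound. The same holds with the colors exchanged.*

*Proof.* Deleting $u$ preserves the closure properties of $D$ and $E$, and it changes no cell except $K$. The node $u$ belongs to no set $\pi(v)$ of the state $(K,D,E)$. So $(K-u,D-u,E-u)$ is sound, and (i) follows from Lemma A.2.

Put $M=X\cap(D-u)$. Applying Lemma A.2 to a cell $K'$ of $K-u$ also gives

$$[v;M_{<v}\,|\,X(K')_{<v}]\qquad\text{for red } v\in K'\setminus N. \tag{A.1}$$

For (ii), let $\Omega$ and $\Omega'$ be the variable sets of $(L,D,E')$ and $(L,D-u,E')$. They are equal unless $u$ is red, in which case $\Omega'=\Omega-u$. Only the red nodes $v\in(K-u)\setminus N$ receive a new set $\pi(v)$. For these we claim

$$[v;\Omega'_{<v}\,|\,M_{<v}]. \tag{A.2}$$

If $u$ is not red, this follows from $[v;\Omega_{<v}\,|\,X(K)_{<v}]$ by conditioning. If $u$ is red, it has no child in $D$. So a set $\{w\}\cup\pi(w)$ contains $u$ only when $w$ is a red node of $K$, and then that set lies in $M\cup\{u\}$. Lemma A.1 with $P=\{u\}$ gives (A.2). The chain rule applied to (A.1) and (A.2) completes the proof. $\square$

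### A.3 A Witness or a Derivation

Let $\mathcal S$ be the smallest collection of states that contains $(K,\mathcal V^+,\mathcal V^+)$ for every cell $K$ of $\mathcal V^+$ and is closed under the operations of Lemma A.3. All its members are sound. It also has the following extension property:

*If $(K,D,E)\in\mathcal S$ and $L$ is any cell of $D$, then $(L,D,E')\in\mathcal S$ for some $E'$. The same holds with the colors exchanged.*

Indeed, this is true initially. It passes from $D$ to $D-u$ by (i) for the cells of $K-u$, and by (ii) for the other cells.

**Building the graph.** Choose $(K,D,E)\in\mathcal S$ with $\rho\in K$ and $|D|+|E|$ minimal. Glue $D$ and $E$ along $K$ to form the core. By (i), no node other than $\rho$ is idle in this state.

For each cell $L\ne K$ of $D$, choose $(L,D,E_L)\in\mathcal S$ with $|E_L|$ minimal, and glue $E_L$ along $L$. No node $u$ is idle in $(L,D,E_L)$, since otherwise (ii) would put $(K,D-u,E)$ in $\mathcal S$. Treat the cells of $E$ in the same way, and continue with the unglued cells of every new piece. At each step, minimality of the preceding piece excludes idle nodes.

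The resulting graph may be infinite, but it satisfies (W1). Follow outgoing edges from any copy of a node outside $N$. The path stays outside $N$, so it reaches the root within $|\mathcal V|$ steps. Its edges therefore lie in pieces of depth less than $|\mathcal V|$, where the core has depth zero. Discarding all deeper pieces gives a finite graph that satisfies (W1).

If (W2) also holds, we have a witness. Assume that it fails.

**Deriving the bound.** Let $\Omega$ be the variable set of $(K,D,E)$. Each of its nodes has a *home* in the core: its copy in $K$ if it is plain, in $D$ if it is red, and in $E$ if it is blue. Since $\rho\in K$, we have $ABC'\subseteq\Omega$.

Delete from the core the root and all edges with tail in $C'$. Let $P$ consist of the nodes of $\Omega\setminus C'$ whose home is now connected to the home of a node of $A$. Let $Q=\Omega\setminus(PC')$. Failure of (W2) gives $B\subseteq Q$.

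For each $v$, the homes of $(\{v\}\cup\pi(v))\setminus C'$ are connected. For $v\in K$, they are equal or adjacent to the home of $v$. For $v$ in another cell $L$, they lie in $L$ or are adjacent to it. This cell is still connected, because the plain nodes of $C'$ all lie in $K$. Hence no set $\{v\}\cup\pi(v)$ meets both $P$ and $Q$.

By (1), $C'\cap N=\emptyset$. To apply Lemma A.1 with $M=C'$, it remains to derive $[P\cap N;Q\cap N]$. Let $P_r,P_b,P_0$ be the red, blue and plain parts of $P\cap N$, and define $Q_r,Q_b,Q_0$ likewise.

A path in the moral graph of $N$ that avoids $YZ$ gives a walk in the red piece $D$ that uses no deleted edge. Hence $[P_r;Q_r\,|\,P_bQ_b]$. Processing $I(X;Y|Z)\le J$ gives $[P_r;P_bQ_b]$, so the chain rule gives $[P_r;Q_rP_bQ_b]$. Symmetrically, $[P_b;Q_bP_rQ_r]$. These yield $[P_r;Q_rQ_b\,|\,P_b]$ and $[P_b;Q_rQ_b]$, and therefore

$$[P_rP_b;Q_rQ_b]. \tag{A.3}$$

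A family of $N$ that meets $P_0$ is the family of a node of $K$, so all its non-public members belong to $P$. Hence $[P_0;Q\cap N\,|\,P_rP_b]$. Likewise $[Q_0;P_rP_b\,|\,Q_rQ_b]$. The latter and (A.3) give $[P_rP_b;Q\cap N]$, and the former then gives $[P\cap N;Q\cap N]$.

Lemma A.1 now gives $[P;Q\,|\,C']$. Processing gives $[A;B\,|\,C']$, which is (d). $\square$

## B Proof of Corollary 3

Let $Z_A$ and $Z_B$ be the ancestors of $A$ and of $B$ in $Z$. If these sets are disjoint, d-separation gives

$$I(Z_A;Z_B)=I(A;Z_B|Z_A)=I(Z_A;B|Z_B)=I(AB;Z|Z_AZ_B)=0.$$

Hence $I(A;B)\le I(AZ_A;BZ_B)=I(A;B|Z_AZ_B)=I(A;B|Z)$. Sufficiency follows from Theorem 2.

Conversely, suppose that $z\in Z$ is a common ancestor. Copy a uniform bit from $z$ to all its descendants, and make all other nodes constant. Then $I(X;Y|Z)=0<I(A;B)$.

Finally, suppose that there is a witness. Here $N=Z$, and the copies of its nodes have no incoming edges. So $Z$ is constant in the model of Section A.1, and again $I(X;Y|Z)=0<I(A;B)$. $\square$

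## C Proof of Theorem 4

### C.1 Membership

As in Section A.3, pieces of depth at least $|\mathcal V|$ can be discarded from any witness. An alternating machine guesses the core, checks (W2), and checks (W1) on the cell of the root. It then universally selects another cell, guesses the piece glued along it (if any), checks (W1) on that cell, and continues in the new piece, up to the depth bound. This takes alternating polynomial time, which equals PSPACE [7]. This class is closed under complement.

### C.2 Hardness

Take a quantified Boolean formula in prenex form, with negations only on variables. Express it through monotone *procedures* $f(\Theta)$, where $\Theta$ is a set of literals. A leaf procedure tests whether a given literal belongs to $\Theta$. Every other procedure makes two *calls* and has the form

$$f(\Theta)=f_1(\Theta\cup\Lambda_1)\diamond f_2(\Theta\cup\Lambda_2),\qquad \diamond\in\{\wedge,\vee\}.$$

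For a quantifier over $x$, take $f_1=f_2$, $\Lambda_1=\{x\}$ and $\Lambda_2=\{\neg x\}$. For a connective, take both sets empty. Add a dummy literal $\top$. The formula is true exactly when the top procedure $f_0(\{\top\})$ is true. Color the procedures red and blue alternately by level, with $f_0$ red.

**The network.** All named nodes below are plain. A *link* $u\Rightarrow v$ of a given color is a path $u\to w\to v$ through a new middle node $w$ of that color.

Each procedure $f$ has an entry node $s_f$ and a return node $r_{f,\lambda}$ for each literal $\lambda$. A call $c$ from $f$ to $f'$, adding the set $\Lambda$, has nodes and edges

$$e_c\leftarrow k_c\to q_c\leftarrow k'_c\to d_c,\qquad k'_c\to p_{c,\lambda}\ \text{ for every }\lambda.$$

In the color of $f'$, add the links $e_c\Rightarrow d_c$, $q_c\Rightarrow s_{f'}$ and $r_{f',\lambda}\Rightarrow p_{c,\lambda}$. In the color of $f$, add $p_{c,\lambda}\Rightarrow r_{f,\lambda}$ for $\lambda\notin\Lambda$, and $p_{c,\lambda}\Rightarrow r_{f,\top}$ for $\lambda\in\Lambda$. Each procedure $f$ also has the following links in its own color:

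- if it tests $\lambda$, the link $s_f\Rightarrow r_{f,\lambda}$;
- if it is a disjunction, $s_f\Rightarrow e_c$ and $d_c\Rightarrow r_{f,\top}$ for both calls $c$;
- if it is a conjunction of calls $c_1,c_2$, the links $s_f\Rightarrow e_{c_1}$, $d_{c_1}\Rightarrow e_{c_2}$ and $d_{c_2}\Rightarrow r_{f,\top}$.

Finally add red links $a\Rightarrow s_{f_0}$ and $r_{f_0,\top}\Rightarrow b$, and put $A=\{a\}$, $B=\{b\}$. We regard $a,b,\rho$ as the nodes of a call $c_0$ to $f_0$, with $q_{c_0}=a$ and $p_{c_0,\top}=b$. The *block* of a call consists of its nodes and the middle nodes of the links leaving them.

The graph has polynomial size. To see that it is acyclic, list the nodes $k,k'$, then $q$, then $s$, then $e,d$ in the order of the calls, and then $r,p$ from the deepest level upward.

**A true formula gives a witness.** Suppose that $f(\Theta)$ is true and $\top\in\Theta$. Suppose also that we have built the cell $L$ of a call $c$ to $f$, containing $p_{c,\lambda}$ exactly for $\lambda\in\Theta$. Glue along $L$ a piece of the color of $f$ that contains:

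- $L$, the node $s_f$, and $r_{f,\lambda}$ for $\lambda\in\Theta$;
- the nodes of each call $c'$ made by $f$ that evaluates to true, keeping $p_{c',\lambda}$ only for $\lambda\in\Theta\cup\Lambda_{c'}$;
- the middle nodes of the links of this color between selected nodes, and of the links leaving the selected $e_{c'}$ and $q_{c'}$.

Recurse on the cells of the selected calls. Start from the block of $c_0$, which also serves as the blue piece of the core. Every vertex except the root gets an outgoing edge. The red piece of the core connects $a$ to $b$ through the paths $e_c,k_c,q_c,k'_c,d_c$. So this is a witness.

**A witness gives a true formula.** Call the cell along which a piece was attached its *anchor*. Since $N=\emptyset$, every vertex has a directed path to the root. A path starting in a piece must meet the anchor of that piece, and it can enter a cell only at the head of a link.

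We prove the following by induction from the leaves. *Let $\Pi$ be a piece of the color of $f$ that contains $s_f$, and whose anchor $L$ lies in the block of a call $c$ to $f$. Then $f(\Theta)$ is true for $\Theta=\{\lambda:p_{c,\lambda}\in L\}$.*

A path from $r_{f,\lambda}$ can enter the block of $c$ only at $p_{c,\lambda}$. Hence $r_{f,\lambda}\in\Pi$ implies $\lambda\in\Theta$. For a call $c'$ from $f$ to $f'$, it follows that $p_{c',\lambda}\in\Pi$ implies $\lambda\in\Theta\cup\Lambda_{c'}$.

Now suppose that $e_{c'}\in\Pi$, and let $L'$ be its cell. Its only outgoing link leads to $d_{c'}$ in a piece $\Pi'$ anchored at $L'$. No link leads from $d_{c'}$ or its descendants back to the block of $c'$, so $d_{c'}\in L'$. Since $L'$ is connected, it contains $q_{c'}$, and therefore $s_{f'}\in\Pi'$. By induction and monotonicity, $f'(\Theta\cup\Lambda_{c'})$ is true.

Following the links out of $s_f$ now proves the claim for leaves, disjunctions and conjunctions. By (W2) and (W1), the red piece of the core contains $s_{f_0}$. Hence the formula is true. $\square$

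## D Proof of Lemma 5

Put $O^t=(F^t,W^t)$ and $X^{<t}=(S,O^1,\dots,O^{t-1})$. Define

$$\lambda_t=I(Y^t;X^{<t}\,|\,Y^{<t}),\qquad \gamma_t=I(Y^t;O^t\,|\,W^{t-1}).$$

Given $W^{t-1}$, round $t$ is independent of all earlier variables. Adding $Y^1,O^1,Y^2,O^2,\dots$ in turn, the chain rule gives

$$I(X;Y)=\sum_t(\lambda_t+\gamma_t). \tag{D.1}$$

Fix $t$. We have $I(S;Y^{\le t}F^t)=I(S;Y^{\le t})\le\sum_s\lambda_s$, and hence

$$I(S;W)\le I(S;W^t)\le\sum_s\lambda_s+I(S,W^{t-1};W^t\,|\,Y^{\le t}F^t). \tag{D.2}$$

We show that the last term is at most $\theta\gamma_t$. Drop the superscript $t$ on the variables of this round, and put $R_\alpha=(F,Y_{\mathcal N(\alpha)})$.

Condition on $S$, on $W^{t-1}=w$, on all messages so far and on $F$. The seeds are then independent, and the distribution of $U_\alpha$ depends only on $(w,Y_\alpha)$. So the local models are independent, with distributions

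$$p_\alpha(\cdot\,|\,w,y,r)=\sum_u \Pr[U_\alpha=u\,|\,w,Y_\alpha=y]\;P_{W_\alpha}^{u,r},$$

evaluated at $y=Y_\alpha$ and $r=R_\alpha$. Here $P_{W_\alpha}^{u,r}$ is the conditional distribution of the node $W_\alpha$ given its parents.

Let $q_\alpha(\cdot\,|\,r)=\sum_u\Pr[U_\alpha=u]\,P_{W_\alpha}^{u,r}$, which corresponds to running this node with a fresh seed. Using $\prod_\alpha q_\alpha$ as a reference distribution, the last term of (D.2) is at most

$$\sum_\alpha\mathbb E\,\mathrm{KL}\big(p_\alpha(\cdot\,|\,W^{t-1},Y_\alpha,R_\alpha)\,\big\|\,q_\alpha(\cdot\,|\,R_\alpha)\big). \tag{D.3}$$

Fix $W^{t-1}=w$, and write $I^w$ for information under this conditioning. The distribution of $W_\alpha$ given $(w,r)$ is the average of $p_\alpha$ over $y\sim P^{w,r}_{Y_\alpha}$. Since $U_\alpha$ is independent of $W^{t-1}$, the distribution $q_\alpha(\cdot\,|\,r)$ is the average of the same $p_\alpha$ over $y\sim P^{w}_{Y_\alpha}$. By data processing for KL divergence, the summand for $\alpha$, given $w$, satisfies

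$$\begin{aligned}
I^w(Y_\alpha;W_\alpha|R_\alpha)+\mathbb E^w\,\mathrm{KL}\big(P^{w,R_\alpha}_{W_\alpha}\,\|\,q_\alpha(\cdot\,|\,R_\alpha)\big)
&\le I^w(Y_\alpha;W_\alpha|R_\alpha)+I^w(Y_\alpha;R_\alpha)\\
&\le I^w(Y_\alpha;O\,|\,Y_{\mathcal N(\alpha)}).
\end{aligned}$$

The last step uses that the messages are independent given $w$. By (4), the sum (D.3) is at most $\theta\gamma_t$. Averaging (D.2) over $t$ gives

$$I(S;W)\le\sum_t\lambda_t+\frac\theta T\sum_t\gamma_t,$$

and (D.1) completes the proof. $\square$

## E Proof of Theorem 6

Each round of the protocol below is an index coding problem [3]. For earlier connections between network codes and entropy inequalities see [6], and for a similar normal form see [1].

### E.1 A Normal Form

Let the given inequality be $\sum_\Sigma c_\Sigma H(V_\Sigma)\ge0$, where $V=(V_1,\dots,V_m)$ and $\Sigma$ ranges over the nonempty subsets of $[m]$. Put $r_i=\sum_{\Sigma\ni i}c_\Sigma$. Chan [5] proved that it is valid if and only if all $r_i\ge0$ and

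$$\sum_\Sigma c_\Sigma H(V_\Sigma)-\sum_i r_i\,H(V_i\,|\,V_{[m]\setminus\{i\}})\ge0$$

is valid. In this new inequality, the sums $r_i$ are all zero. If some original $r_i$ is negative, use instead the invalid inequality $-I(V_1;V_2)\ge0$. If the new inequality has no nonzero coefficient, use $I(V_1;V_2)\ge0$. So we may assume that all $r_i$ vanish and that $T=\sum_{c_\Sigma<0}|c_\Sigma|$ is positive.

In each negative term, substitute $-H(V_\Sigma)=H(V|V_\Sigma)-H(V)$. Expand all positive terms by the chain rule. Counted with multiplicity, the number of terms of the form $H(V_i\,|\,\cdot)$ is $T+r_i=T$. The inequality thus becomes

$$T\,H(V)\le\sum_{i=1}^m\sum_{j=1}^T H(V_i\,|\,V_{\Sigma_{ij}}),\qquad i\notin\Sigma_{ij}. \tag{E.1}$$

Take the protocol with $T$ rounds and workers $(i,j)\in[m]\times[T]$. Worker $(i,j)$ sees every other worker whose first index lies in $\Sigma_{ij}\cup\{i\}$.

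### E.2 The Valid Case

Suppose that (E.1) is valid. For independent $Y_{ij}$ and any $O$, put $V_i=(Y_{ij})_j$. Then

$$I(Y_{ij};O\,|\,Y_{\mathcal N(i,j)})\le I(V_i;O\,|\,V_{\Sigma_{ij}})=H(V_i)-H(V_i\,|\,V_{\Sigma_{ij}},O).$$

Sum over $i,j$, and apply (E.1) given each value of $O$. The sum is at most $T\,H(V)-T\,H(V|O)$, so (4) holds with $\theta=T$. Lemma 5 gives (b), and Lemma 1 gives (c).

### E.3 The Invalid Case

Suppose that $V$ violates (E.1). Regard each $V_i$ as taking values in one finite abelian group $\mathbb G$. The channel $x\mapsto(x+V_i,V_{\Sigma_{ij}})$ has capacity $C_{ij}=\log|\mathbb G|-H(V_i|V_{\Sigma_{ij}})$. With $\beta=m\log|\mathbb G|-H(V)\ge0$, the violation says that

$$\sum_{i,j}C_{ij}>T\beta. \tag{E.2}$$

By the channel coding theorem, there are codes $\phi_{ij}:\mathbb Z_{M_{ij}}\to\mathbb G^\ell$ whose rates $\ell^{-1}\log M_{ij}$ tend to $C_{ij}$ and whose error probabilities tend to zero as $\ell\to\infty$.

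Let $S=(S_{ij})$ be uniform on $\prod_{i,j}\mathbb Z_{M_{ij}}$, and let $M$ be the size of this set. Take uniform seeds and set $Y^t_{ij}=W^{t-1}_{ij}+U^t_{ij}$. The broadcast node draws $\ell$ fresh independent copies of $V$, written $V^{(\ell)}$, and outputs

$$F^t=\Big(V_i^{(\ell)}+\sum_j\phi_{ij}(Y^t_{ij})\Big)_{i\in[m]}.$$

From the broadcast and the messages it sees, worker $(i,j)$ computes $V^{(\ell)}_{\Sigma_{ij}}$ and $V_i^{(\ell)}+\phi_{ij}(Y^t_{ij})$. It decodes $Y^t_{ij}$, subtracts its seed, and outputs the result. With probability tending to one, $W^t=S$ for every $t$.

The seeds make $Y^t$ uniform and independent of all earlier variables. So the pairs $(Y^t,F^t)$ are independent of each other and of $S$. By Fano's inequality,

$$I(X;Y)\le\sum_t I(F^t;Y^t)+H(W^1,\dots,W^T\,|\,S)\le\ell\,T\beta+o(\ell),$$

$$I(S;W)=\log M-o(\ell)=\ell\sum_{i,j}C_{ij}+o(\ell).$$

By (E.2), statement (b) fails for large $\ell$.

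Finally, take $g=\mathbb 1(W\ne S)$. Then $\mathbb E[\bar G-G]\to1$, and $1-\bar G$ is Bernoulli with parameter $1/M$. A Bernoulli variable with parameter $p<1/2$ is $\sigma$-subgaussian with $2\sigma^2=(1-2p)/\log\frac{1-p}{p}$ [13]. Hence

$$\limsup_{\ell\to\infty}\,2\sigma^2I(X;Y)\le\frac{T\beta}{\sum_{i,j}C_{ij}}<1,$$

and (c) fails as well. $\square$
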